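\documentclass[12pt]{article}

\usepackage{amsmath,amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Random versus optimal Euclidean embeddings in Lorentz spaces and other symmetric spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For every 1-symmetric norm on $\R^n$ and every $k\leq n/2$, the least Euclidean distortion of a $k$-dimensional subspace is computed up to a universal constant, and a random subspace is shown to attain it. For larger $k$ a random subspace can lose a factor of order $n^{1/6}/\sqrt{\ln n}$, already in a Lorentz space, and its median loss is always $O(n^{1/6})$.
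\end{abstract}

\section{Introduction}

The benchmark for this paper is Milman's version of Dvoretzky's theorem \cite{Mil}, quoted here for Gaussian matrices and with the bounds of Gordon \cite{Gord} and Schechtman \cite{Sch}. Write $|\cdot|$ for the Euclidean norm, let $X$ be a standard normal vector in $\R^n$, and associate with a norm $\|\cdot\|$ on $\R^n$ the numbers
\[
M=\E\|X\| \hspace{2cm} b=\max\left\{\|x\|:|x|=1\right\}
\]

\begin{theorem}\label{milman}
Let $0<\varepsilon<1$ and $k\leq d=c\varepsilon^2(M/b)^2$, where $c>0$ is a suitable universal constant. Outside an event of probability $2e^{-d}$, an $n\times k$ standard Gaussian matrix $G$ satisfies
\[
(1-\varepsilon)M|\theta|\leq\|G\theta\|\leq(1+\varepsilon)M|\theta| \qquad (\theta\in\R^k)
\]
\end{theorem}

Fresen \cite{Fr}, extending work of Paouris, Valettas and Zinn \cite{PVZ} on $\ell_p^n$, improved the dependence on $\varepsilon$ for the Lorentz norms
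\[
|x|_{\omega,p}=\Big(\sum_{i=1}^n\omega_ix_{[i]}^p\Big)^{1/p}
\]
Here $1\leq p<\infty$, $1=\omega_1\geq\dots\geq\omega_n\geq0$, and $x_{[1]}\geq\dots\geq x_{[n]}$ are the moduli of the coordinates of $x$. All of the embeddings in \cite{Fr} are Gaussian. We ask whether an embedding designed for the norm could do substantially better.

For a $k$-dimensional subspace $F$ of $(\R^n,\|\cdot\|)$ let $\Delta(F)$ be its Banach--Mazur distance to $\ell_2^k$, which we call its distortion, and set
\[
\Delta_k=\min\left\{\Delta(F):\dim F=k\right\}
\]
There are then two things to find out about a Lorentz space:

\medskip
\noindent$\bullet$ the order of magnitude of $\Delta_k$,

\noindent$\bullet$ how far $\Delta(\mathrm{Range}(G))$ can exceed $\Delta_k$.
\medskip

The known converse to Theorem \ref{milman} for general norms \cite{MS2,HW} concerns random subspaces only, while the isomorphic Dvoretzky theorem \cite{MS1,Gue} concerns the worst norm. For individual spaces, bounds that apply to every subspace of $\ell_p^n$ go back to \cite{BDGJN,FLM}, and to \cite{CP,Glu} for large subspaces of $\ell_\infty^n$. The closest earlier work is that of Gordon, Gu\'edon, Meyer and Pajor \cite{GGMP}, who estimated $\Delta_k$ from both sides for $\ell_p^n$ and the Schatten classes, with random subspaces providing the upper bounds. See also \cite{GLSW} for Lorentz norms with weights in $\{0,1\}$, and \cite{PT} for Rosenthal spaces and symmetric subspaces of $L_p$. For general convex bodies, the \emph{diameter} of a random section can be bounded in terms of that of the best section of smaller codimension \cite{GMT,Ver1,LPT}. Our comparison is between distortions, with no change of dimension.

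\medskip
\noindent\fbox{\parbox{0.97\textwidth}{Our results apply to every norm that is invariant under permutations and sign changes of the coordinates. We call such a norm \emph{symmetric}.

Up to dimension $n/2$, no embedding beats the Gaussian one by more than a universal factor. Near full dimension this fails by a power of $n$, and we find the exponent. The failure can be repaired, up to a logarithmic factor, by one subspace that does not depend on the norm.

All of our estimates for distortions involve universal constant factors, so they say nothing about the limit $\varepsilon\rightarrow0$.}}

\section{What's new?}

Throughout, $n\geq2$ and $\lambda=\ln(en)$. For $0<s\leq n$ define $h^{(s)}\in\R^n$ by
\[
h^{(s)}_i=\left(\ln\frac{en}{\max\{i,s\}}\right)^{1/2}
\]
and write $h=h^{(1)}$. Thus $h$ is roughly the profile of a Gaussian vector, and $h^{(k)}$ is that profile with its first $k$ entries levelled off.

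\begin{theorem}\label{half}
There are universal constants $C,c>0$ with the following properties. For every symmetric norm on $\R^n$ and every $1\leq k\leq n$,
\begin{equation}\label{lowerall}
\Delta_k\geq c\left(1+\frac{b\sqrt k}{\|h^{(k)}\|}\right)
\end{equation}
If $k\leq n/2$ and $G$ is an $n\times k$ standard Gaussian matrix, then with probability at least $1-\frac14e^{-ck}$, simultaneously for all symmetric norms,
\begin{equation}\label{upperhalf}
\Delta(\mathrm{Range}(G))\leq C\left(1+\frac{b\sqrt k}{\|h^{(k)}\|}\right)
\end{equation}
\end{theorem}

Since $\|h^{(k)}\|\leq\|h\|\leq CM$ (Lemma \ref{order}), every subspace $F$ of a symmetric space satisfies
\[
\dim F\leq C\Delta(F)^2\left(\frac Mb\right)^2
\]
So for fixed $\varepsilon$ the dimension in Theorem \ref{milman} has the best possible order among all embeddings, random or not. For the power weights studied in \cite{Fr} the answer is as follows.

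\begin{corollary}\label{power}
Let $\|\cdot\|=|\cdot|_{\omega,p}$ with $\omega_i=i^{-r}$, where $r\geq0$ and $1\leq p<\infty$, and let $k\leq n/2$. Up to factors depending only on $r$ and $p$, $\Delta_k$ equals
\[
\left\{
\begin{array}{ccl}
1&:&p<2-2r\\
1+\sqrt{k/n}\,\lambda^{\frac1p-\frac12}&:&p=2-2r\\
1+\sqrt k\,n^{-\frac{1-r}{p}}&:&p>2-2r,\ r<1\\
1+\sqrt{k/\ln(en/k)}\,\lambda^{-\frac1p}&:&r=1\\
1+\sqrt{k/\ln(en/k)}&:&r>1
\end{array}
\right.
\]
\end{corollary}

One might expect the restriction $k\leq n/2$ to be a matter of convenience. To see what happens without it, let $E$ be a uniformly distributed $k$-dimensional subspace of $\R^n$, such as $\mathrm{Range}(G)$, and set
\[
\Pi(n,k)=\sup\frac{\mathbb{M}\Delta(E)}{\Delta_k}
\]
where $\mathbb{M}$ is the median and the supremum runs over all symmetric norms.

\begin{theorem}\label{price}
Let $1\leq k<n$ and $m=n-k$. With universal constants $C,c>0$,
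\[
c\min\left\{\frac{m^{1/4}}{\lambda^{3/4}},\sqrt{\frac nm}\right\}\leq\Pi(n,k)\leq C\min\left\{m^{1/4}+\sqrt\lambda,\sqrt{\frac nm}\right\}
\]
The lower bound is achieved by the Lorentz norm $x_{[1]}+\dots+x_{[J]}$, where $J=\max\{1,\lfloor n/(2\sqrt m)\rfloor\}$.
\end{theorem}

In particular $\Pi(n,k)$ has the exact order $\sqrt{n/m}$ when $m\geq n^{2/3}\lambda$, and
\[
\frac{cn^{1/6}}{\sqrt\lambda}\leq\max_k\Pi(n,k)\leq Cn^{1/6}
\]
For smaller $m$ we have not determined the logarithmic factors. A concrete case is the sum of the $n^{2/3}/2$ largest moduli. In codimension $n^{2/3}$ a typical subspace has distortion at least $cn^{1/3}$, while the best one has distortion $n^{1/6}$ up to logarithms.

The subspace that wins in this example nearly wins in all of them.

\begin{theorem}\label{universal}
For every $1\leq k<n$ there is a $k$-dimensional subspace $F_0\subset\R^n$ such that, for every symmetric norm on $\R^n$,
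\[
\Delta(F_0)\leq C\lambda^{5/4}\Delta_k
\]
where $C$ is a universal constant.
\end{theorem}

\section{The main engine: three Gaussian inequalities}

The first is the inequality of Chevet and Gordon \cite{Gord}, combined with Gaussian concentration.

\begin{theorem}\label{gordon}
Let $\|\cdot\|$ be any norm on $\R^n$, let $G$ be an $n\times k$ standard Gaussian matrix and let $t\geq0$. Each of the inequalities
\[
\max_{|\theta|=1}\|G\theta\|\leq M+b(\sqrt k+t) \hspace{1.2cm} \min_{|\theta|=1}\|G\theta\|\geq M-b(\sqrt k+t)
\]
holds with probability at least $1-e^{-t^2/2}$.
\end{theorem}

The second is Milman's low $M^*$ estimate, in the sharp form due to Pajor and Tomczak-Jaegermann \cite{PTJ}. For the version below see \cite[Theorem 9.4.2]{Ver2}.

\begin{theorem}\label{lowM}
Let $K=-K$ be a convex body in $\R^n$ and let $E$ be a uniformly distributed subspace of codimension $m$, where $1\leq m<n$. Then
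\[
\E\max_{x\in K\cap E}|x|\leq\frac C{\sqrt m}\,\E\max_{x\in K}\langle x,X\rangle
\]
\end{theorem}

The third is the lemma of Khatri \cite{Kha} and \v Sid\'ak \cite{Sid} for the standard Gaussian measure $\gamma_k$ on $\R^k$.

\begin{theorem}\label{sidak}
If $K=-K\subset\R^k$ is closed and convex and $L=\{\theta:|\langle v,\theta\rangle|\leq t\}$ is a slab, then $\gamma_k(K\cap L)\geq\gamma_k(K)\gamma_k(L)$.
\end{theorem}

\section{Key methods}

An arbitrary embedding is a matrix whose rows may have very different lengths. As in the classical argument for $\ell_p^n$ \cite{BDGJN,FLM}, we bound these lengths first and then look for a vector whose image is small. For a general symmetric norm the useful step is to cut the rows at the index where a longest vector of the dual ball has used up half of its squared length. The rows after the cut are short. The rows before the cut are few enough to be handled in the Euclidean norm. A vector with small image is then supplied by Gluskin's method \cite{Glu} of intersecting slabs.

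The weakness of a random subspace of codimension $m$ is that it contains vectors consisting of one coordinate equal to $1$ and a flat remainder of height about $\sqrt m/n$. Some Lorentz norms barely notice such a remainder. We exclude these vectors by imposing separate equations on every dyadic block of coordinates, so that a large coordinate has to be compensated inside each block that contains it. Intersections of subspaces defined by local constraints were used by Guruswami, Lee and Razborov \cite{GLR} to imitate random subspaces of $\ell_1^n$. Here they serve to outperform random subspaces, and they are analysed with a Calder\'on--Zygmund stopping time.

\section{Notation and standing remarks}

The letters $C$ and $c$ stand for positive universal constants that may change from line to line. We write $|x|_1$ and $|x|_\infty$ for the $\ell_1$ and $\ell_\infty$ norms, $\one_N=e_1+\dots+e_N$, and
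\[
S_j(x)=x_{[1]}+\dots+x_{[j]}
\]
Each $S_j$ is a symmetric norm with $b=\sqrt j$, and $S_j(x)/j$ is non-increasing in $j$. We often use the dominance principle \cite[Chapter IV]{Bha}: for every symmetric norm,
\begin{equation}\label{fan}
S_j(x)\leq S_j(y)\ \text{ for all }j\quad\Longrightarrow\quad\|x\|\leq\|y\|
\end{equation}
To \emph{split $y$ at $j$} is to write $y=u+z$, where $u$ keeps $j$ coordinates of largest modulus and $z$ keeps the others. Then $|u|_1=S_j(y)$ and $|z|_\infty\leq S_j(y)/j$.

The dual unit ball of a symmetric norm is invariant under signed permutations and has Euclidean radius $b$. It therefore contains a vector $w$ with
\[
w_1\geq\dots\geq w_n\geq0 \hspace{2cm} |w|=b
\]
and the letter $w$ is reserved for such a vector. Finally, comparing $\|\cdot\|$ with $|\cdot|$ on a subspace $F$ gives
\begin{equation}\label{trivial}
\Delta(F)\leq\frac{b}{\min\{\|y\|:y\in F,\ |y|=1\}}
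\end{equation}

\section{Lemmas}

\begin{lemma}\label{profile}
Let $0<s\leq s'\leq n$. The sequence $j(h_j^{(s)})^2$ is non-decreasing, and for $1\leq j\leq n$,
\[
\sum_{i=1}^j(h_i^{(s)})^2\leq2j(h_j^{(s)})^2 \hspace{1.5cm} S_j(h^{(s)})\leq\sqrt2\,jh_j^{(s)}
\]
Moreover $|h-h^{(s)}|\leq\sqrt s$ and $h_j^{(s)}\leq(1+\ln(s'/s))^{1/2}h_j^{(s')}$.
\end{lemma}

\begin{proof}
The function $t\ln(en/t)$ increases on $(0,n]$, which gives the first claim. For $i\leq j$ we have $(h_i^{(s)})^2\leq(h_j^{(s)})^2+\ln(j/i)$, and for every $t>0$,
\[
\sum_{i\leq t}\ln\frac ti\leq\int_0^t\ln\frac tx\,dx=t
\]
Since $h_j^{(s)}\geq1$ this bounds the sum of squares, and the bound on $S_j$ follows by Cauchy--Schwarz. Next, $(h_i-h_i^{(s)})^2$ is at most $\ln(s/i)$ for $i\leq s$ and vanishes for $i>s$. The last claim follows from $(h_j^{(s)})^2\leq(h_j^{(s')})^2+\ln(s'/s)$.
\end{proof}

\begin{lemma}\label{order}
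Set $\Psi(x)=n^{-1}\sum_{i}\exp(x_i^2/4)$. For all $x\in\R^n$ and $1\leq j\leq n$,
\begin{equation}\label{psi}
x_{[j]}\leq2\Psi(x)^{1/2}h_j
\end{equation}
There is a universal $c_0\in(0,1)$ such that $\E S_j(X)\geq c_0jh_j$ for all $j$, and every symmetric norm satisfies $c\|h\|\leq M\leq3\|h\|$.
\end{lemma}

\begin{proof}
From $j\exp(x_{[j]}^2/4)\leq n\Psi(x)$ and $\Psi\geq1$ we get $x_{[j]}^2\leq4(\ln(n/j)+\ln\Psi(x))\leq4\Psi(x)h_j^2$. As $\E\Psi(X)=\sqrt2$, it follows that $M\leq3\|h\|$.

Choose $j$ disjoint sets of $\lfloor n/j\rfloor$ coordinates. The maximum of $|X_i|$ over each set has mean at least $c_0h_j$, and $S_j(X)$ is at least the sum of these maxima. Finally, Jensen's inequality, Lemma \ref{profile} and (\ref{fan}) give $M\geq\|(\E X_{[i]})_1^n\|\geq c\|h\|$.
\end{proof}

\begin{lemma}\label{spread}
Let $E\subset\R^n$ be a uniformly distributed subspace of codimension $m$, where $1\leq m<n$. With probability at least $3/4$, every $x\in E$ satisfies
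\begin{equation}\label{spreadeq}
\sqrt m\,|x|\leq C\sum_{i=1}^nh_i^{(m)}x_{[i]}\leq C\sum_{i=1}^nh_ix_{[i]}
\end{equation}
\end{lemma}

\begin{proof}
Let $K=\{x:\sum h_ix_{[i]}\leq1\}$. For $x\in K$, (\ref{psi}) gives $\langle x,X\rangle\leq\sum x_{[i]}X_{[i]}\leq2\Psi(X)^{1/2}$. By Theorem \ref{lowM} and Markov's inequality there is a universal $C_0\geq1$ such that, with probability at least $3/4$, $\sqrt m|x|\leq C_0\sum h_ix_{[i]}$ for all $x\in E$. Take $s=m/(2C_0)^2$. By Lemma \ref{profile}, replacing $h$ with $h^{(s)}$ lowers the right side by at most $\sqrt m|x|/2$, and $h^{(s)}\leq Ch^{(m)}$.
\end{proof}

The next lemma is Gluskin's argument with one extra convex constraint.

\begin{lemma}\label{gluskin}
Let $1\leq k\leq n$ and let $v_1,\dots,v_n$ be unit vectors in $\R^k$. There exists $\theta\in\R^k$ with $|\theta|\geq\sqrt k/10$ such that $\xi=(\langle v_i,\theta\rangle)_1^n$ satisfies $\xi_{[j]}\leq4h_j^{(k)}$ for all $j$.
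\end{lemma}

\begin{proof}
The set $\{\theta:\Psi(\xi)\leq3\}$ is closed, convex and origin-symmetric, and by Markov's inequality its Gaussian measure exceeds $1/2$. Each of the $n$ slabs $\{\theta:|\xi_i|\leq2h_k\}$ has measure at least $1-(k/(en))^2\geq e^{-k/n}$. By Theorem \ref{sidak} the intersection of all these sets has measure greater than $e^{-k}/2$. The ball of radius $\sqrt k/10$ has measure at most $(e/100)^{k/2}\leq e^{-k}/2$, so the intersection contains a point $\theta$ outside that ball. At this point $\xi_{[j]}\leq\min\{2\sqrt3h_j,2h_k\}$, by (\ref{psi}).
\end{proof}

\section{Lower bounds for an arbitrary subspace}

In this section the norm is symmetric, $F$ is any subspace of dimension $k$, and $\Delta=\Delta(F)$. Fix an $n\times k$ matrix $U$ with range $F$ such that
\begin{equation}\label{U}
\|U\theta\|\leq|\theta|\leq\Delta\|U\theta\| \qquad(\theta\in\R^k)
\end{equation}
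Let $a_i$ be its rows and $\rho_i=|a_i|$. After permuting the coordinates we may assume that $\rho_1\geq\dots\geq\rho_n$.

If $v$ belongs to the dual unit ball then so does $(\pm v_i)_1^n$, and (\ref{U}) gives $|\sum\pm v_ia_i|\leq1$. Averaging the square over the signs,
\begin{equation}\label{rows}
\sum_{i=1}^nv_i^2\rho_i^2\leq1
\end{equation}
This has two consequences:
\begin{equation}\label{rows2}
\|(\rho_ix_i)_1^n\|\leq|x|\quad(x\in\R^n) \hspace{1.5cm} \sum_{i=1}^n\rho_i^2\leq\frac n{b^2}
\end{equation}
The first follows by duality and Cauchy--Schwarz. The second follows by taking $v=w$ and using Chebyshev's sum inequality.

\begin{lemma}\label{first}
$\Delta\geq b\sqrt k/(160\|h^{(k)}\|)$.
\end{lemma}

\begin{proof}
Write $f=h^{(k)}$ and $H=\|f\|$. Let $N$ be the least index such that $\sum_{i\leq N}w_i^2\geq b^2/2$. Then also $\sum_{i\geq N}w_i^2\geq b^2/2$, and by (\ref{rows}),
\[
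\rho_i\leq\sqrt2/b \qquad(i\geq N)
\]
By monotonicity $iw_if_i\leq\langle w,f\rangle\leq H$. So for $i\geq N$, Lemma \ref{profile} gives $w_i/f_i\leq H/(if_i^2)\leq H/(Nf_N^2)$, and
\[
\frac{b^2}2\leq\sum_{i\geq N}\frac{w_i}{f_i}\,w_if_i\leq\frac{H^2}{Nf_N^2}
\]
Hence $\sum_{i\leq N}f_i^2\leq2Nf_N^2\leq4H^2/b^2$. Using (\ref{rows2}) on the first $N$ coordinates and the bound for $\rho_i$ on the rest,
\[
\|(\rho_if_i)_1^n\|\leq\frac{2H}b+\frac{\sqrt2H}b\leq\frac{4H}b
\]
Write $a_i=\rho_iv_i$ with $|v_i|=1$, and take $\theta$ and $\xi$ from Lemma \ref{gluskin}. Then $U\theta=(\rho_i\xi_i)_1^n$, and by the rearrangement inequality
\[
S_j(U\theta)\leq\sum_{i\leq j}\rho_i\xi_{[i]}\leq4\sum_{i\leq j}\rho_if_i
\]
for all $j$. By (\ref{fan}), $\|U\theta\|\leq16H/b$. Now use (\ref{U}) and $|\theta|\geq\sqrt k/10$.
\end{proof}

\begin{lemma}\label{second}
Suppose that $1\leq m=n-k<n/2$. For every $x\in\R^n$ and every integer $N\in[m,n]$,
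\[
S_N(x)\leq C\Delta\sqrt N\,\frac{\|x\|}{b}
\]
\end{lemma}

\begin{proof}
By (\ref{fan}), $\|x\|\geq N^{-1}S_N(x)\|\one_N\|$, so it is enough to show that $b\sqrt N\leq C\Delta\|\one_N\|$. If $N>n/4$ this follows from Lemma \ref{first}, because $k\geq N/2$ and $\|h^{(k)}\|\leq2\|\one_n\|\leq8\|\one_N\|$.

Let $N\leq n/4$, and let $I$ consist of the last $2N$ indices. For $i\in I$, (\ref{rows2}) gives $\rho_i^2\leq n/(ib^2)\leq2/b^2$. The vectors $\theta$ for which $U\theta$ is supported in $I$ form a space of dimension at least $2N-m\geq N$. Choose an $N$-dimensional subspace of it, project the rows $a_i$ ($i\in I$) onto that subspace, and apply Lemma \ref{gluskin} to the directions of the projections, with $(2N,N)$ in place of $(n,k)$. We obtain $\theta$ with $|\theta|\geq\sqrt N/10$ such that $U\theta$ is supported in $I$ and $|U\theta|_\infty\leq C/b$. Thus $\|U\theta\|\leq C\|\one_N\|/b$, and (\ref{U}) completes the proof.
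\end{proof}

\begin{lemma}\label{third}
Let $P$ be the orthogonal projection onto $F$, and let $T$ be a uniformly distributed signed permutation matrix. If $|x|=1$ then
\begin{equation}\label{project}
\Delta\left(\E\|PTx\|^2\right)^{1/2}\geq\frac{kb}n
\end{equation}
In particular, if $m=n-k<n/2$ then
\begin{equation}\label{project2}
\Delta\left(\frac{\|x\|}b+\sqrt{\frac mn}\right)\geq\frac12
\end{equation}
\end{lemma}

\begin{proof}
The singular values $\sigma_1,\dots,\sigma_k$ of $U$ satisfy $\sum\sigma_j^2=\sum\rho_i^2\leq n/b^2$. The vector $Tx$ is centred with covariance $n^{-1}\mathrm{Id}$. Writing $U^{-1}:F\rightarrow\R^k$ for the inverse of $U$,
\[
\E|U^{-1}PTx|^2=\frac1n\sum_{j=1}^k\sigma_j^{-2}\geq\frac{k^2}{n\sum\sigma_j^2}\geq\frac{k^2b^2}{n^2}
\]
and (\ref{project}) follows from (\ref{U}). For (\ref{project2}), note that $\|PTx\|\leq\|x\|+b|Tx-PTx|$ and $\E|Tx-PTx|^2=m/n$.
\end{proof}

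\section{A subspace built from dyadic blocks}

No norm appears in the following statement. It says that for every $j$ at once, the $j$ largest coordinates of a vector in $F_0$ satisfy the kind of $\ell_1$--$\ell_2$ inequality that the theorem of Kashin, Garnaev and Gluskin \cite{Kas,GG} provides for $j=n$.

\begin{theorem}\label{dyadic}
Let $1\leq m<n/2$. There is a subspace $F_0\subset\R^n$ of codimension $m$ such that for all $y\in F_0$ and all $1\leq j\leq n$,
\begin{equation}\label{dyadiceq}
\sum_{i=1}^jy_{[i]}^2\leq\frac Cm\left(\frac{\lambda^{3/2}n}j+\lambda^2\right)S_j(y)^2
\end{equation}
\end{theorem}

\begin{proof}
The left side never exceeds $S_j(y)^2$, so any subspace will do if $m<2\lambda$. Assume that $q=m/(2\lambda)\geq1$ and set $L=\lfloor\log_2q\rfloor$. Note that $L+1\leq2\lambda$ and $q\leq n/4$.

\textbf{Construction.} For $0\leq l\leq L$, the blocks of level $l$ are the sets
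\[
B=\left\{i:(a-1)2^{-l}<i/n\leq a2^{-l}\right\}\qquad(1\leq a\leq2^l)
\]
and we put $\mu_B=2^{-l}$. Such a block has between $n\mu_B/2$ and $2n\mu_B$ elements, so $1\leq\lfloor q\mu_B\rfloor<\#B$. By Lemma \ref{spread} in $\R^B$, there is a subspace $E_B\subset\R^B$ of codimension $\lfloor q\mu_B\rfloor\geq q\mu_B/2$ on which
\begin{equation}\label{local}
\sqrt{q\mu_B}\,|x|\leq C\sum_{i=1}^{\#B}\left(\ln\frac{e\,\#B}i\right)^{1/2}x_{[i]}
\end{equation}
Write $y_B$ for the restriction of $y$ to $B$. The conditions $y_B\in E_B$, for all blocks of all levels, amount to at most $q(L+1)\leq m$ linear equations. Let $F_0$ be any subspace of codimension $m$ on which they hold.

\textbf{Estimate on one block.} Let $y\in F_0$ with $S_j(y)=1$, and split $y=u+z$ at $j$. The sum in (\ref{local}) is a norm on $\R^B$. It is bounded by $\sqrt\lambda|x|_1$ and, by Lemma \ref{profile}, also by $\sqrt2\,\#B\,|x|_\infty$. Use the first bound for $u_B$ and the second for $z_B$. With $\tau=1+n/(j\sqrt\lambda)$ we get
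\begin{equation}\label{oneblock}
|u_B|^2\leq|y_B|^2\leq\frac{C\lambda}{q\mu_B}\left(|u_B|_1+\tau\mu_B\right)^2
\end{equation}

\textbf{Stopping time.} Call $B$ heavy if $|u_B|_1>\tau\mu_B$. The block of level $0$ is not heavy, since $|u|_1=1\leq\tau$. A maximal heavy block therefore has a parent that is not heavy, so that
\[
\tau\mu_B<|u_B|_1\leq2\tau\mu_B
\]
For such a block (\ref{oneblock}) gives
\[
|u_B|^2\leq\frac{C\lambda\tau^2\mu_B}q\leq\frac{C\lambda\tau}q|u_B|_1
\]
The maximal heavy blocks are disjoint. An index $i$ outside all of them lies in a block of level $L$ that is not heavy, so $|u_i|\leq\tau2^{-L}$ and $u_i^2\leq(2\tau/q)|u_i|$. Adding up, and using $|u|_1=1$, we find $|u|^2\leq C\lambda\tau/q$. This is (\ref{dyadiceq}).
\end{proof}

\section{Proofs of the main results}

\begin{proof}[Proof of Theorem \ref{half}]
The bound (\ref{lowerall}) follows from Lemma \ref{first} and $\Delta_k\geq1$. For (\ref{upperhalf}) we find two events that do not depend on the norm.

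Let $K=\{x:S_j(x)\leq S_j(h^{(k)})\text{ for all }j\}$, and consider the symmetric norm with unit ball $K+\sqrt kB_2^n$. This ball contains $h$ by Lemma \ref{profile}, so its parameters satisfy $M\leq3$ and $b\leq k^{-1/2}$. By Theorem \ref{gordon} with $t=\sqrt k$, with probability at least $1-e^{-k/2}$ we have $G\theta\in5(K+\sqrt kB_2^n)$ for all unit vectors $\theta$. On this event (\ref{fan}) gives, for every symmetric norm,
\begin{equation}\label{up}
\max_{|\theta|=1}\|G\theta\|\leq5\left(\|h^{(k)}\|+b\sqrt k\right)
\end{equation}

Next apply Theorem \ref{gordon} to the norm $S_j$. If $16k/c_0^2\leq j\leq n$, then Lemma \ref{order} and the choice $t=c_0\sqrt j/4$ give $\min_\theta S_j(G\theta)\geq c_0jh_j/2$ with probability at least $1-e^{-cj}$. For $j=n$ we have $\E S_n(X)=\sqrt{2/\pi}\,n$ and $\sqrt{nk}\leq n/\sqrt2$, so the choice $t=\sqrt n/20$ gives $\min_\theta S_n(G\theta)\geq n/25$ with probability at least $1-e^{-cn}$.

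Set $j_0=\min\{n,\lceil16k/c_0^2\rceil\}$, so that $k\leq j_0\leq Ck$. By the union bound, with probability at least $1-Ce^{-ck}$,
\[
S_j(G\theta)\geq cjh_j^{(k)}
\]
for all unit $\theta$ and all $j\geq j_0$. This extends to $j<j_0$, because $S_j(G\theta)/j\geq S_{j_0}(G\theta)/j_0$ and $h_{j_0}\geq ch_k\geq ch_j^{(k)}$. By Lemma \ref{profile} and (\ref{fan}), on this event every symmetric norm satisfies
\[
\min_{|\theta|=1}\|G\theta\|\geq c\|h^{(k)}\|
\]
Together with (\ref{up}) this proves (\ref{upperhalf}) with probability at least $1-Ce^{-ck}$. After halving $c$, the probability has the stated form once $k$ exceeds a universal constant. For the remaining $k$, (\ref{upperhalf}) holds by John's bound $\Delta(F)\leq\sqrt{\dim F}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{power}]
Orders of magnitude in this proof allow factors depending on $r$ and $p$. By H\"older's inequality (see \cite[Lemma 14]{Fr}), $b=1$ for $p\geq2$, and $b=(\sum i^{-2r/(2-p)})^{(2-p)/(2p)}$ for $p<2$. So $b$ has order $n^{(1-r)/p-1/2}$, $\lambda^{1/p-1/2}$ or $1$, according as $p$ is less than, equal to or greater than $2-2r$.

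If $r<1$ then $\|h^{(k)}\|^p$ lies between $\sum i^{-r}$ and $\sum i^{-r}h_i^p$, both of order $n^{1-r}$. If $r\geq1$, use $h_i^{(k)}\leq h_k$ for all $i$ and $h_i^{(k)}\geq h_k/\sqrt2$ for $i\leq\sqrt{nk}$. This shows that $\|h^{(k)}\|$ has order $\lambda^{1/p}h_k$ for $r=1$ and order $h_k$ for $r>1$. Substitute these values into Theorem \ref{half}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{price}]
\textbf{Upper bound.} For $m\geq n/2$ use Theorem \ref{half}. Let $m<n/2$, fix a symmetric norm, and suppose that $E$ satisfies (\ref{spreadeq}), which happens with probability at least $3/4$. Among the vectors of $E$ of Euclidean length $1$ choose one of least norm, and let $x$ be the non-increasing rearrangement of its moduli. Set
\[
D=\frac b{\|x\|} \hspace{2cm} \eta=\frac{\Delta_k}D
\]
and abbreviate $S_N=S_N(x)$. By (\ref{trivial}), $\Delta(E)/\Delta_k\leq1/\eta$. Lemma \ref{second}, applied to an optimal subspace, gives
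\begin{equation}\label{tail}
S_N\leq C\eta\sqrt N \hspace{1.5cm} x_N\leq\frac{C\eta}{\sqrt N} \hspace{1.5cm}(m\leq N\leq n)
\end{equation}
Inserting this into (\ref{spreadeq}),
\[
\sqrt m\leq Ch_mS_m+C\sum_{i>m}h_ix_i\leq C\eta\Big(\sqrt m\,h_m+\sum_{i=1}^n\frac{h_i}{\sqrt i}\Big)\leq C\eta\sqrt n
\]
so $1/\eta\leq C\sqrt{n/m}$.

It remains to prove that $1/\eta\leq C(m^{1/4}+\sqrt\lambda)$, and by the bound just obtained we may assume that $m\leq n^{2/3}$. By (\ref{tail}), $\sum_{i>m}x_i^2\leq C\eta^2\lambda$. If this sum is at least $1/2$ we are done, so assume that
\begin{equation}\label{head}
\sum_{i\leq m}x_i^2\geq\frac12
\end{equation}
We shall bound $D$. The vector $v=w/\|x\|$ is non-negative and non-increasing, with $|v|=D$ and $\langle v,x\rangle\leq1$. By monotonicity and Chebyshev's sum inequality, for all $N$,
\begin{equation}\label{vbounds}
v_N\leq\frac1{S_N} \hspace{2cm} \sum_{i\leq N}v_i\leq\frac N{S_N}
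\end{equation}
For $i\leq m$, (\ref{head}) implies $1/2\leq S_i^2+m(S_i/i)^2$. Hence $v_i^2\leq2(1+m/i^2)$ and
\[
\sum_{i\leq m}v_i^2\leq6m
\]
Let $V=\sum_{i>m}v_i^2$, and suppose that $V>0$. By (\ref{head}), $S_m^2\geq1/2$, so $v_i\leq\sqrt2$ for $i>m$. Separating the terms with $i\leq N$ from those with $i>N$ and using (\ref{vbounds}), for every $1\leq N\leq n$ we have
\[
V\leq\frac{\sqrt2N}{S_N}+\frac n{S_N^2} \qquad\text{and therefore}\qquad S_N\leq\frac{3N}V+\sqrt{\frac{2n}V}
\]
This says that $x$ is dominated, in the sense of (\ref{fan}), by $(3/V)\one_n+\sqrt{2n/V}\,e_1$. Applying (\ref{fan}) to the norm $\sum h_ix_{[i]}$ in (\ref{spreadeq}),
\[
\sqrt m\leq C\left(\frac nV+\sqrt{\frac{n\lambda}V}\right)
\]
So $V\leq C(n/\sqrt m+n\lambda/m)$, which is also true if $V=0$. Since $m\leq n/\sqrt m$, the same bound holds for $D^2\leq6m+V$. Finally (\ref{project2}), applied to an optimal subspace, gives
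\[
\frac1\eta=\frac D{\Delta_k}\leq2\left(1+D\sqrt{\frac mn}\right)\leq C\left(m^{1/4}+\sqrt\lambda\right)
\]

\textbf{Lower bound.} For any norm $\Delta(E)\geq\Delta_k$. By decreasing $c$ we may therefore assume that $n$ is large and that $\lambda\leq m\leq n/8$. Take $\|\cdot\|=S_J$, and note that $n/(4\sqrt m)\leq J\leq n/(2\sqrt m)$.

Let $F_0$ be the subspace in Theorem \ref{dyadic}. Splitting $y\in F_0$ at $J$,
\[
|y|^2\leq\left[\frac Cm\left(\frac{\lambda^{3/2}n}J+\lambda^2\right)+\frac n{J^2}\right]\|y\|^2\leq C\left(\frac{\lambda^{3/2}}{\sqrt m}+\frac mn\right)\|y\|^2
\]
Since $b=\sqrt J$, (\ref{trivial}) gives
\begin{equation}\label{best}
\Delta_k\leq C\sqrt J\left(\frac{\lambda^{3/4}}{m^{1/4}}+\sqrt{\frac mn}\right)
\end{equation}

Now realize $E$ as the kernel of an $m\times n$ standard Gaussian matrix $\Gamma$, and let $\Gamma'$ consist of its last $n'=n-J$ columns. Then $n'\geq n/2\geq4m$. By Theorem \ref{gordon} in $\ell_1^{n'}$ with $t=0.09\sqrt{n'}$, with probability at least $1-e^{-cn}$,
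\[
|(\Gamma')^{\top}\theta|_1\geq\frac{n'}5|\theta|\geq\frac n{10}|\theta| \qquad(\theta\in\R^m)
\]
By duality, the image of $[-1,1]^{n'}$ under $\Gamma'$ then contains $(n/10)B_2^m$. By Markov's inequality, $\sum_{i\leq J}|\Gamma e_i|^2\leq4Jm$ with probability at least $3/4$. The two events occur together with probability greater than $1/2$, and we assume that they do.

For each $i\leq J$ choose $z_i$, supported on the last $n'$ coordinates, with $\Gamma z_i=\Gamma e_i$ and $|z_i|_\infty\leq10|\Gamma e_i|/n$. The vectors $y_i=e_i-z_i$ belong to $E$ and satisfy
\[
\|y_i\|\leq1+J|z_i|_\infty\leq1+\frac{5|\Gamma e_i|}{\sqrt m} \hspace{1.5cm} \Big(\sum_{i\leq J}\|y_i\|^2\Big)^{1/2}\leq11\sqrt J
\]
On the other hand, every sum $\sum_{i\leq J}\pm y_i$ has $J$ coordinates of modulus $1$, and so has norm at least $J$. Averaging over the signs and using the parallelogram law in a Euclidean norm that realizes $\Delta(E)$,
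\[
J\leq\Delta(E)\Big(\sum_{i\leq J}\|y_i\|^2\Big)^{1/2}
\]
Thus $\mathbb{M}\Delta(E)\geq\sqrt J/11$, and comparison with (\ref{best}) completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{universal}]
For $k\leq n/2$ this is contained in Theorem \ref{half}. Otherwise let $m=n-k$ and take $F_0$ from Theorem \ref{dyadic}. Given a symmetric norm, let $y\in F_0$ minimize $\|y\|$ subject to $|y|=1$. Let $F$ be any $k$-dimensional subspace, let $P$ and $T$ be as in Lemma \ref{third}, and set $Q=\mathrm{Id}-P$.

Fix $j$ and split $y=u+z$ at $j$. Then
\[
S_j(QTy)\leq\sqrt j\,|QTu|+j|QTz|_\infty
\]
Here $\E|QTu|^2=(m/n)|u|^2$. The rows of $Q$ have length at most $1$. Conditionally on the permutation underlying $T$, each coordinate of $QTz$ is therefore a Rademacher sum with variance at most $|z|_\infty^2$. By Hoeffding's inequality and the union bound, $\E|QTz|_\infty^2\leq C\lambda|z|_\infty^2$. Using (\ref{dyadiceq}) and $j|z|_\infty\leq S_j(y)$,
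\[
\E S_j(QTy)^2\leq C\left(\lambda^{3/2}+\frac{\lambda^2j}n\right)S_j(y)^2
\]
Let $Z$ be the maximum of $S_j(QTy)/S_j(y)$ over the powers of two $j=1,2,4,\dots$ that do not exceed $n$. Summing over these $j$ gives $\E Z^2\leq C\lambda^{5/2}$. For any $i\leq n$ choose such a $j$ with $j\leq i<2j$. Then
\[
S_i(QTy)\leq2S_j(QTy)\leq2ZS_i(y)
\]
so $\|QTy\|\leq2Z\|y\|$ by (\ref{fan}). Hence $\|PTy\|\leq(1+2Z)\|y\|$ and
\[
\left(\E\|PTy\|^2\right)^{1/2}\leq C\lambda^{5/4}\|y\|
\]
By (\ref{trivial}) and (\ref{project}), $\Delta(F_0)\leq b/\|y\|\leq C\lambda^{5/4}\Delta(F)$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BDGJN} G. Bennett, L. E. Dor, V. Goodman, W. B. Johnson, C. M. Newman, On uncomplemented subspaces of $L_p$, $1<p<2$. Israel J. Math. 26 (1977).

\bibitem{Bha} R. Bhatia, Matrix Analysis. Springer, 1997.

\bibitem{CP} B. Carl, A. Pajor, Gelfand numbers of operators with values in a Hilbert space. Invent. Math. 94 (1988).

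\bibitem{FLM} T. Figiel, J. Lindenstrauss, V. D. Milman, The dimension of almost spherical sections of convex bodies. Acta Math. 139 (1977).

\bibitem{Fr} D. J. Fresen, Random Euclidean embeddings in finite dimensional Lorentz spaces. arXiv:2104.11974.

\bibitem{GG} A. Yu. Garnaev, E. D. Gluskin, The widths of a Euclidean ball. Dokl. Akad. Nauk SSSR 277 (1984).

\bibitem{GMT} A. Giannopoulos, V. D. Milman, A. Tsolomitis, Asymptotic formulas for the diameter of sections of symmetric convex bodies. J. Funct. Anal. 223 (2005).

\bibitem{Glu} E. D. Gluskin, Extremal properties of orthogonal parallelepipeds and their applications to the geometry of Banach spaces. Math. USSR Sb. 64 (1989).

\bibitem{Gord} Y. Gordon, Some inequalities for Gaussian processes and applications. Israel J. Math. 50 (1985).

\bibitem{GGMP} Y. Gordon, O. Gu\'edon, M. Meyer, A. Pajor, Random Euclidean sections of some classical Banach spaces. Math. Scand. 91 (2002).

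\bibitem{GLSW} Y. Gordon, A. E. Litvak, C. Sch\"utt, E. Werner, Geometry of spaces between polytopes and related zonotopes. Bull. Sci. Math. 126 (2002).

\bibitem{Gue} O. Gu\'edon, Gaussian version of a theorem of Milman and Schechtman. Positivity 1 (1997).

\bibitem{GLR} V. Guruswami, J. R. Lee, A. Razborov, Almost Euclidean subspaces of $\ell_1^N$ via expander codes. Combinatorica 30 (2010).

\bibitem{HW} H. Huang, F. Wei, Upper bound for the Dvoretzky dimension in Milman--Schechtman theorem. Lecture Notes in Math. 2169, Springer, 2017.

\bibitem{Kas} B. S. Kashin, Diameters of some finite-dimensional sets and classes of smooth functions. Izv. Akad. Nauk SSSR Ser. Mat. 41 (1977).

\bibitem{Kha} C. G. Khatri, On certain inequalities for normal distributions and their applications to simultaneous confidence bounds. Ann. Math. Statist. 38 (1967).

\bibitem{LPT} A. E. Litvak, A. Pajor, N. Tomczak-Jaegermann, Diameters of sections and coverings of convex bodies. J. Funct. Anal. 231 (2006).

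\bibitem{Mil} V. D. Milman, A new proof of A. Dvoretzky's theorem on cross-sections of convex bodies. Funct. Anal. Appl. 5 (1971).

\bibitem{MS1} V. D. Milman, G. Schechtman, An ``isomorphic'' version of Dvoretzky's theorem. C. R. Acad. Sci. Paris S\'er. I Math. 321 (1995).

\bibitem{MS2} V. D. Milman, G. Schechtman, Global versus local asymptotic theories of finite-dimensional normed spaces. Duke Math. J. 90 (1997).

\bibitem{PTJ} A. Pajor, N. Tomczak-Jaegermann, Subspaces of small codimension of finite-dimensional Banach spaces. Proc. Amer. Math. Soc. 97 (1986).

\bibitem{PVZ} G. Paouris, P. Valettas, J. Zinn, Random version of Dvoretzky's theorem in $\ell_p^n$. Stochastic Process. Appl. 127 (2017).

\bibitem{PT} D. Pellegrino, E. Teixeira, Optimal embeddings of finite-dimensional Rosenthal spaces. arXiv:2612.01974.

\bibitem{Sch} G. Schechtman, A remark concerning the dependence on $\varepsilon$ in Dvoretzky's theorem. Lecture Notes in Math. 1376, Springer, 1989.

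\bibitem{Sid} Z. \v Sid\'ak, Rectangular confidence regions for the means of multivariate normal distributions. J. Amer. Statist. Assoc. 62 (1967).

\bibitem{Ver1} R. Vershynin, Isoperimetry of waists and local versus global asymptotic convex geometries. Duke Math. J. 131 (2006).

\bibitem{Ver2} R. Vershynin, High-Dimensional Probability. Cambridge University Press, 2018.

\end{thebibliography}

\end{document}
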